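\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{Diffusion of a single particle in a multiscale logarithmic potential:\\
the dynamical exponent in high dimensions, up to nearly exponential times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stationary Langevin dynamics of a particle in the $N$-dimensional logarithmically correlated Gaussian landscapes of Fyodorov and Bouchaud. For the single-scale landscape, with freezing temperature $T_c$, we prove that the squared displacement per coordinate is $t^{2/z+o(1)}$ whenever $N,t\to\infty$ with $\ln t\le N/\ln^6N$. The exponent solves $\sin(2\pi/z)/(2\pi/z)=(T_c/T)^2$ for $T>T_c$ and is infinite for $T\le T_c$. On these time scales the dynamical and static transitions therefore coincide. The upper bound on the displacement needs no restriction on $t$. It shows that at each temperature the conjectured value $z=2+2(T_c/T)^2$ fails for this dynamics in every sufficiently large fixed dimension. For the multiscale landscape, in the same range of times, we obtain a scale-dependent exponent which diverges at the size of the smallest frozen blobs of the Parisi solution.
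\end{abstract}

\section{Introduction}

Since the work of Bouchaud, Comtet, Georges and Le Doussal in 1987 \cite{BCGL}, diffusion in a potential with logarithmic correlations has been a standard example of anomalous transport with a continuously varying exponent. Barriers grow like the logarithm of the distance, and the squared displacement is expected to grow like $t^{2/z}$. Perturbative renormalisation \cite{BCGL,HK} gives
\begin{equation}\label{old}
z=2+2\,(T_c/T)^2 ,
\end{equation}
where $T_c$ is the temperature at which the Gibbs measure freezes \cite{CLD,FS}. This formula was conjectured to hold to all orders in every dimension $N$. Castillo and Le Doussal \cite{CasLD} found that for $N=1$ it holds down to $T_c$ and is replaced by $z=4T_c/T$ below, and they argued the same for $N=2$. For $N\ge3$, however, a three-loop calculation produces a correction \cite{DHP}.

Fyodorov and Bouchaud \cite{FB} superposed logarithmic potentials with different cutoffs and obtained Euclidean landscapes with a full Parisi hierarchy. In Section 4.2 of their paper they ask whether the dynamical transition coincides with the static one in higher dimensions, and propose the limit $N\to\infty$ as the place to decide. They also conjecture a scale-dependent version of (\ref{old}) for their landscapes.

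Rigorous results on $z$ have concerned low dimension or weak disorder. Biskup, Ding and Goswami \cite{BDG} found the exit-time exponent of the walk driven by the planar free field. Armstrong, Bou-Rabee and Kuusi \cite{ABK} recently constructed the scaling limit in every dimension $N\ge2$, for disorder below a threshold depending on $N$. In that regime they confirm (\ref{old}) exactly in the plane, and to leading order in general. At $N=\infty$ one has the equations of dynamical mean-field theory \cite{KH,FM,CuLD}. For spherical spin glasses these are proved on bounded time intervals \cite{BADG,DS}. Such proofs rest on Gronwall's inequality, and they say nothing about times that are even a power of $N$.

Here we answer the question of \cite{FB} for the stationary dynamics, on all time scales with $\ln t\le N/\ln^6N$. As $N,t\to\infty$ in this range, the exponent is given by
\begin{equation}\label{new}
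\frac{\sin(2\pi/z)}{2\pi/z}=\Big(\frac{T_c}{T}\Big)^2\quad(T>T_c),\qquad\qquad z=\infty\quad(T\le T_c).
\end{equation}
Thus $z$ diverges at the static transition, whereas (\ref{old}) gives $z=4$ there. The upper bound on the displacement holds for all times, so it also applies when $t\to\infty$ at fixed large $N$. We do not prove the matching lower bound in that order of limits.

Formula (\ref{new}) can be guessed by inserting a power law into the mean-field equation, as is customary in mode-coupling theory. The difficulty is to pass from a bounded number of length scales to a diverging one. The potential at each scale has variance of order $N$, so the obvious comparisons between neighbouring scales lose a factor $e^{cN}$. We give two comparisons, one in each direction, which lose only a constant.

The paper is organised as follows. In Sect.~\ref{s2} we define the dynamics, state the result for a single logarithm and analyse bounded times. In Sect.~\ref{s3} we state the general multiscale theorem and prove its two halves. Sect.~\ref{s4} discusses consequences and open problems. Two technical estimates are proved in the Appendices.

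\section{Dynamics of a particle in a Gaussian potential}\label{s2}

\subsection{General setting}

Put $u(x)=|x|^2/2N$ for $x\in\R^N$. As in \cite{FB}, the landscape $V$ is a centred Gaussian field with $\frac12{\rm Var}(V(x)-V(y))=N[f(0)-f(u(x-y))]$. We describe it, together with the temperature, by a spectral density $\mu$:
\[
m(u):=-f'(u)/T^2=\int_0^\infty e^{-\kappa u}\mu(\kappa)\,d\kappa .
\]
For $A\ge1$ let $\mathcal R_A$ be the class of densities with $0\le\mu(\kappa)\le Ae^{-\kappa}$. In this class $|m^{(j)}(u)|\le A\,j!\,(1+u)^{-j-1}$. Set
\[
h(x)=N\int_0^{u(x)}m(v)\,dv,\qquad \Gamma(x)=\nabla^2h(x)=m(u)I+m'(u)\,xx^{\sf T}/N .
\]
The \emph{equilibrium potential} with density $\mu$ is
\begin{equation}\label{eq}
U(x)=\frac{V(x)-V(0)}{T}+h(x).
\end{equation}
Its gradient has covariance $\Gamma(x-y)$, and $\nabla U(0)$ is centred. The term $h$ is the shift produced by weighting the law of $V$ with $e^{-V(0)/T}$. So $U$ is the landscape seen from a Gibbs-distributed point, when the volume is sent to infinity before a large-scale cutoff is removed. We study
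\begin{equation}\label{sde}
dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t,\qquad X_0=0,\qquad B(t)=\E\,u(X_t).
\end{equation}
The symbols $\PP$ and $\E$ refer to all sources of randomness, and $E_\omega$ to the thermal noise alone. For matrices and tensors $\|\cdot\|$ is the operator norm.

Two properties are immediate. A sum of independent equilibrium potentials is an equilibrium potential, and the densities add. The rescaled potential $U(\sqrt L\,\cdot)$ has density $\mu(\cdot/L)$.

An \emph{environment} $\omega$ is a finite family of independent equilibrium potentials with sum $U$. It may also contain independent marks with a translation invariant law. Translations act by $\tau_xU=U(x+\cdot)-U(x)$, and we put $\nabla F(\omega)=\nabla_xF(\tau_x\omega)|_{x=0}$. The weight $e^{-U(x)}$ has mean one and changes the mean of $U$ into $h(\cdot-x)-h(x)$. Therefore
\begin{equation}\label{palm}
\E\big[e^{-U(x)}F(\tau_x\omega)\big]=\E F,\qquad \E\nabla F=\E[F\,\nabla U(0)].
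\end{equation}
Let $X$ be one step from the origin of a translation covariant Markov kernel whose density is reversible for $e^{-U}dx$. By (\ref{palm}),
\begin{equation}\label{rev}
(\tau_X\omega,-X)\ \text{has the same law as}\ (\omega,X).
\end{equation}
In particular $\omega_t=\tau_{X_t}\omega$ is stationary and reversible, which is why we call (\ref{sde}) the stationary dynamics. As usual \cite{KV,KLO}, its semigroup $P_t=e^{-tH}$ is self-adjoint on $L^2(\PP)$, with Dirichlet form $\|\nabla F\|_2^2$.

By It\^o's formula and (\ref{rev}),
\begin{equation}\label{Bdot}
\dot B(t)=1+\frac1N\E[X_t\cdot\nabla U(0)]=1-\int\frac{1-e^{-Et}}{E}\,\varsigma(dE),
\end{equation}
where $\varsigma$ is the spectral measure of $\partial_1U(0)$ for $H$. So $B$ is concave and $B(t)\le t$. Being nonnegative, it is also nondecreasing. For $\chi_t=E_\omega X_t=-\int_0^tP_s\nabla U(0)\,ds$ the spectral theorem and (\ref{palm}) give
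\begin{equation}\label{corr}
\frac1N\E\|I+\nabla\chi_t\|_{\HS}^2=\dot B(2t)\le B(t)/t .
\end{equation}
For a unit vector $v$, the minimum of $\E|v+\nabla\phi|^2+\lambda\E\phi^2$ over $\phi$ equals
$1-\int(\lambda+E)^{-1}\varsigma(dE)=\lambda\int_0^\infty e^{-\lambda s}\dot B(s)\,ds$.
Taking $\lambda=1/t$, we get for every vector-valued $\chi(\omega)$
\begin{equation}\label{var}
B(t)\le\frac 3N\,\E\big[\,t\,\|I+\nabla\chi\|^2_{\HS}+|\chi|^2\big].
\end{equation}
Here $\chi$ may depend on auxiliary randomness that is independent of $\omega$.

Finally, for $k\in\R^N$ take as a mark a uniform angle $\vartheta$ with $\tau_x\vartheta=\vartheta+k\cdot x$, and put $\psi=\sqrt2\cos\vartheta$. Then
\begin{equation}\label{cos}
\E\cos(k\cdot X_t)=\langle\psi,P_t\psi\rangle .
\end{equation}
Averaging over $k\sim\mathcal N(0,I/N\ell)$ shows that $\E e^{-u(X_t)/\ell}$ is nonincreasing in $t$ for every $\ell>0$.

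\subsection{Logarithmically correlated potentials}

With the short-distance cutoff as unit of length, the single-scale landscape has $f(u)=-g^2\ln(1+u)$ and $T_c=g$. Hence $\mu(\kappa)=(T_c/T)^2e^{-\kappa}$. For $0<a<1$ put
\[
\mathcal I(a)=\int_0^1a\,r^{-a}(1-r)^{a-1}dr=\frac{\pi a}{\sin\pi a}.
\]
Define $\alpha(\theta)$ by $\theta\,\mathcal I(\alpha)=1$ for $0<\theta<1$, and set $\alpha(0)=1$ and $\alpha(\theta)=0$ for $\theta\ge1$. This function is nonincreasing and uniformly continuous. Formula (\ref{new}) reads $z=2/\alpha(T_c^2/T^2)$.

\begin{theorem}\label{t1}
Consider the stationary dynamics in the single-scale landscape at a temperature $T>0$, and let $\alpha=\alpha(T_c^2/T^2)$.

(i) For every $\eps>0$ there are $C$ and $N_0$ such that $B(t)\le Ct^{\alpha+\eps}$ for all $N\ge N_0$ and all $t\ge1$.

(ii) If $N,t\to\infty$ with $\ln t\le N/\ln^6N$, then $\ln B(t)/\ln t\to\alpha$, and $\ln u(X_t)/\ln t\to\alpha$ in probability.
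\end{theorem}

This will follow from Theorem \ref{t2} below. The starting point is the equilibrium mean-field equation of \cite{KH,FM,CuLD}, for which Appendix A gives a short proof.

\begin{lemma}\label{l1}
Fix $A$, $t_0$ and $\eps>0$. There is $c>0$ such that, for large $N$ and uniformly in $\mu\in\mathcal R_A$ and $t\le t_0$,
\begin{gather}
\PP\big(|u(X_t)-B(t)|>\eps\big)\le e^{-cN},\label{conc}\\
\dot B(t)+\int_0^tm(B(s))\,\dot B(t-s)\,ds=1+o(1)\qquad(N\to\infty).\label{dmft}
\end{gather}
\end{lemma}

If $m(u)=\theta/u$ and $B\propto t^a$, the integral in (\ref{dmft}) equals $\theta\,\mathcal I(a)$. A maximum principle turns this observation into bounds. It is essential that the constants $c$ and $C$ below do not depend on $K$.

\begin{lemma}\label{l2}
(i) Let $0<a<\alpha(\theta)$. There is $c=c(A,\theta,a)\in(0,1)$ such that the following holds for $K\ge1$ and $N\ge N_0(A,\theta,a,K)$. If $\mu\in\mathcal R_A$ and $um(u)\le\theta$ for $u\le K$, then $B(t)\ge\min(ct,ct^a,K)$ for all $t$.

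(ii) Let $\alpha(\theta)<a<1$ and $\mu=\theta\,1_{[1/K,1]}$. There is $C=C(\theta,a)$ such that $B(K^{1/a})\le CK$ for $K\ge2$ and $N\ge N_0(\theta,a,K)$.
\end{lemma}

\begin{proof}
Let $b(0)=0$, and suppose that $B-b$ has constant sign on $[0,t]$ and vanishes at $t$. The function $s\mapsto m(B(t-s))$ is nondecreasing. Integration by parts therefore shows that $\int_0^tm(B(t-s))\,d(B-b)(s)$ is zero or has the sign opposite to that of $B-b$.

(i) Take $b(t)=c\min(t,t^a)$ and
\[
Q(t)=\dot b(t-)+\int_0^t\min\big(A,\theta/b(s)\big)\,\dot b(t-s)\,ds .
\]
The range $1\le s\le t-1$ contributes at most $\theta\,\mathcal I(a)<1$. The other contributions tend to $0$ as $t\to\infty$, uniformly in $c\le1$. Also $Q(t)\le c(1+At)$. Hence $\sup Q<1$ for small $c$. Initially $B>b$. At a first contact time $t$ with $b(t)\le K$ we have $\dot B(t)\le\dot b(t-)$, and (\ref{dmft}) gives $1+o(1)\le Q(t)$, a contradiction. Monotonicity of $B$ covers later times.

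(ii) Choose $\eta\in(0,1/2)$ with $\theta(1-2\eta)\int_\eta^1ar^{-a}(1-r)^{a-1}dr>1$. We have $um(u)=\theta(e^{-u/K}-e^{-u})\ge\theta(1-2\eta)$ for $1/\eta\le u\le\eta K$. Take $b(t)=\eta^{-2}t^a$. Since $B(t)\le t$, a first contact occurs at some $t\ge1$, and then $b(s)\ge1/\eta$ for $s\ge\eta t$. If $b(t)\le\eta K$, then (\ref{dmft}) gives
\[
1+o(1)\ge\int_{\eta t}^tm(b(s))\,\dot b(t-s)\,ds ,
\]
which contradicts the choice of $\eta$. Thus $B((\eta^3K)^{1/a})\le\eta K$, and concavity gives the claim.
\end{proof}

\section{The multiscale potential at long times}\label{s3}

\subsection{Statement of the results}

Let $\mu\in\mathcal R_A$ be nonincreasing. The local exponent at squared distance $\ell$ per coordinate is $\alpha_\ell=\alpha(\mu(1/\ell))$, a nonincreasing function of $\ell$. Define
\[
t_{\pm\eps}(L)=\exp\int_1^L\frac{d\ell}{\ell\,(\alpha_\ell\pm\eps)} .
\]
Our main result says that these two times bracket the time needed to reach $u\approx L$.

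\begin{theorem}\label{t2}
For $A\ge1$ and $0<\eps<1$ there are $C$ and $N_0$ such that the following holds for the stationary dynamics, for all $N\ge N_0$, all nonincreasing $\mu\in\mathcal R_A$ and all $L\ge3$.

(i) If $t\le t_{+\eps}(L)$, then $B(t)\le CL$.

(ii) Suppose that $\alpha_L\ge2\eps$ and $\ln L\le N/\ln^6N$. If $t\ge t_{-\eps}(L)$, then for every $\ell>0$
\[
\PP\big(u(X_t)\le\ell\big)\le C\sqrt{\frac{\ell\ln L}{L}} .
\]
\end{theorem}

The proof also gives the elementary bound
\begin{equation}\label{triv}
\PP(u(X_t)\le\ell)\le C\sqrt\ell\qquad\text{for all }t\ge1,\ N\ge3,\ \mu\in\mathcal R_A .
\end{equation}
For the single-scale landscape $\alpha_\ell\downarrow\alpha$, so $\ln t_{\pm\eps}(L)\sim\ln L/(\alpha\pm\eps)$. Theorem \ref{t1}(i) follows, and with Markov's inequality so do the upper bounds in Theorem \ref{t1}(ii). The lower bounds follow from Theorem \ref{t2}(ii) with $L=t^{\alpha-\eps}$ and $\ell=t^{\alpha-2\eps}$ if $\alpha>0$, and from (\ref{triv}) if $\alpha=0$.

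The multiscale landscape of \cite{FB} has
\[
f(u)=-\int_{[0,1]}\ln(u+1+R^{2\nu})\,d\Phi'(\nu).
\]
Here $d\Phi'$ is a finite measure, discrete or not, and $\Phi'(y)$ is the mass of $[0,y]$ for $y\ge0$. Put
\[
z(y)=\frac2{\alpha(\Phi'(y)/T^2)}\in[2,\infty],\qquad \nu(s)=\sup\Big\{\nu\ge0:\int_0^\nu z(y)\,dy\le s\Big\}.
\]

\begin{corollary}\label{c1}
Fix $\Phi'$, $T>0$ and $s>0$, and consider the stationary dynamics at time $t=R^s$. If $N,R\to\infty$ with $\ln t\le N/\ln^6N$, then
\[
\frac{\ln(|X_t|/\sqrt N)}{\ln R}\longrightarrow\nu(s)\qquad\text{in probability.}
\]
The upper bound holds without any relation between $N$ and $R$.
\end{corollary}

\begin{proof}
The density $\mu(\kappa)=T^{-2}\int e^{-\kappa(1+R^{2\nu})}d\Phi'(\nu)$ is nonincreasing and lies in $\mathcal R_A$ with $A$ independent of $R$. Moreover $\mu(R^{-2y})\to\Phi'(y)/T^2$ at continuity points $y>0$.

If $\nu>\nu(s)$, then $\int_0^\nu z>s$. By monotone and dominated convergence, $t_{+\eps}(R^{2\nu})\ge R^s$ for small $\eps$ and large $R$. If $0<\nu<\nu(s)$, then $z$ is bounded slightly beyond $\nu$ and $\int_0^\nu z<s$. So $L=R^{2\nu}\le t$ satisfies $\alpha_L\ge2\eps$ and $t_{-\eps}(L)\le t$ for small $\eps$ and large $R$. Now apply Theorem \ref{t2}, using (\ref{triv}) for the lower bound if $\nu(s)=0$.
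\end{proof}

\subsection{Upper bound on the displacement}

By (\ref{var}) we need a map that stays close to the identity and has a small derivative. We compose one map for each block of scales, in the spirit of reiterated homogenisation \cite{BO}. The obstacle is that each map is evaluated at a point displaced by the finer ones, where its own block is out of equilibrium. The construction below first restores equilibrium, at a cost independent of the width of the block.

A random map is called \emph{covariant} if it has the form $\Theta(y)=y+\chi(\tau_y\omega)$, where $\chi$ may use auxiliary randomness.

\begin{proposition}\label{p1}
Let $\alpha(\theta)<a<1$. There are $\sigma\in(0,1)$ and $C\ge1$, depending only on $\theta$ and $a$, such that the following holds for $K\ge2$ and $N\ge N_0(\theta,a,K)$. In an environment of total density $\theta\,1_{[1/K,2]}$ there is a covariant $C^1$ map $\Theta$ with $|\Theta(y)-y|^2\le CKN$ for all $y$, and
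\begin{equation}\label{contr}
\E|\nabla\Theta(y)v|^2\le CK^{1-1/a}|v|^2\qquad\text{for all }v\in\R^N\text{ and }|y|^2\le\sigma N/2 .
\end{equation}
\end{proposition}

\begin{proof}
The environment consists of a potential $U$ with density $\theta1_{[1/K,1]}$ and an independent one with density $\theta1_{[1,2]}$. We take $\Theta=\Theta_2\circ\Theta_1$, and fix $\sigma$ in Step 3. Limits are taken as $N\to\infty$ at fixed $K$, along an arbitrary sequence of admissible $y$ and unit vectors $v$.

\emph{Step 1: fixing the distance to the origin.} The second potential has finite variance, so we can keep its additive constant in the environment without affecting (\ref{palm}). It then reads $U'(y)=U'_0(y)-Nf_1(u(y))$, where $U_0'$ is centred and stationary with covariance $Nf_1(u)$, and $f_1(u)=\theta\int_1^2e^{-\kappa u}d\kappa/\kappa$. Its value at $y$ reveals $\rho=|y|^2/N$.

Choose a smooth $G:\R\to[-\sigma,3\sigma/4]$ with bounded derivatives, such that $G(f_1(r/2))=r$ for $r$ in a neighbourhood of $[0,\sigma/2]$. Let $\mathbf n$ be independent and uniform on the sphere of radius $\sqrt N$. Put
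\[
\hat\rho(y)=G(-U'(y)/N),\qquad \Theta_1(y)=y+\sqrt{\sigma-\hat\rho(y)}\;\mathbf n .
\]
The variables $U_0'(y)/N$, $\partial_vU_0'(y)/\sqrt N$, $v\cdot\mathbf n/\sqrt N$ and $y\cdot\mathbf n/N$ tend to $0$ in every $L^p$. In the same sense,
\[
\hat\rho=\rho+o(1),\qquad \sqrt N\,\partial_v\hat\rho=2v\cdot y/\sqrt N+o(1).
\]
Let $y_1=\Theta_1(y)$ and $v_1=\nabla\Theta_1(y)v=v-\frac12(\sigma-\hat\rho)^{-1/2}(\partial_v\hat\rho)\,\mathbf n$. Then $|y_1|\le3\sqrt{\sigma N}$ and
\begin{equation}\label{calib}
|y_1|^2/N=\sigma+o(1),\qquad |v_1|\le2+o(1),\qquad v_1\cdot y_1/\sqrt N=o(1).
\end{equation}
The pair $(y_1,v_1)$ is independent of $U$.

\emph{Step 2: the map $\Theta_2$.} Let $\Xi(y)=Z_{s_0}$, where $s_0=s_0(K)$ is chosen below and
\begin{equation}\label{tether}
dZ_s=-\nabla U(Z_s)\,ds-\sigma^{-1}(Z_s-y)\,ds+\sqrt2\,dW'_s,\qquad Z_0=y .
\end{equation}
This imitates the resampling step of the proximal sampler \cite{LST}. Let $t_0=K^{1/a}$, and let $F(x)=x+\chi_{t_0}(\tau_xU)$ be the mean position at time $t_0$ of the diffusion in $U$ started at $x$. Put
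\[
\Theta_2(y)=y+\Pi\big(F(\Xi(y))-y\big).
\]
Here $\Pi$ is smooth, $1$-Lipschitz and commutes with orthogonal maps. It is the identity on the ball of radius $C_1\sqrt{KN}$ and is bounded by twice that radius, with $C_1=C_1(\theta,a)$ fixed below. This gives the required bound on $|\Theta(y)-y|$.

By (\ref{gron}) in Appendix A, all moments of $\|\nabla\Theta_2(y_1)\|$ are bounded uniformly in $N$ and in $|y_1|\le3\sqrt{\sigma N}$. For deterministic $y_1$, the matrix $\mathsf M(y_1)=\E[\nabla\Theta_2(y_1)^{\sf T}\nabla\Theta_2(y_1)]$ commutes with the orthogonal maps fixing $y_1$. Hence
\[
v_1^{\sf T}\mathsf M v_1\le\frac{\tr\mathsf M}{N-1}\,|v_1|^2+\|\mathsf M\|\,\frac{(v_1\cdot y_1)^2}{|y_1|^2}.
\]
In view of (\ref{calib}), it remains to show that for deterministic $y_1$ with $|y_1|^2/N\to\sigma$,
\begin{equation}\label{trace}
\limsup N^{-1}\tr\mathsf M(y_1)\le CK^{1-1/a}.
\end{equation}
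Events of probability $o(1)$ do not contribute to this limit, by the moment bound.

\emph{Step 3: return to equilibrium.} Let $y^*\sim\mathcal N(0,\sigma I)$ be independent. Since $\tr\mathsf M(y_1)$ depends only on $|y_1|$, we may give $y_1$ the direction of $y^*$. Then $|y_1-y^*|=o(\sqrt N)$. Let $Z^*$ solve the equation in (\ref{tether}) with $y=y^*$ and the same noise, but with $Z^*_0=0$.

The diffusion tethered at $y$ is reversible for $e^{-U(x)-|x-y|^2/2\sigma}dx$. The kernel which draws $y\sim\mathcal N(x,\sigma I)$ and then runs this diffusion from $x$ is therefore reversible for $e^{-U}dx$. By (\ref{rev}), the potential seen from $Z^*_{s_0}$ has the law of $U$. Thus (\ref{corr}) and Lemma \ref{l2}(ii) give
\begin{equation}\label{star}
N^{-1}\E\|\nabla F(Z_{s_0}^*)\|^2_{\HS}\le CK^{1-1/a}.
\end{equation}
By (\ref{conc}), $|X_{t_0}|/\sqrt N-\sqrt{2B(t_0)}\to0$ in $L^1$. So also $|F(Z^*_{s_0})-Z^*_{s_0}|^2\le CKN$ with probability $1-o(1)$.

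By (\ref{Lam}) and (\ref{gron}), with probability $1-o(1)$ the following bounds hold on the ball $|x|\le\sqrt N$:
\[
|\nabla U|\le C_0\sqrt N,\qquad\|\nabla^2U\|\le C_0,\qquad\|\nabla F\|+\sqrt N\|\nabla^2F\|\le C_K .
\]
The constant $C_0$ depends only on $\theta$. The Ornstein--Uhlenbeck process $\sqrt2\int_0^se^{-(s-r)/\sigma}dW'_r$ has norm at most $2\sqrt{\sigma N}$ on $[0,s_0]$, again with probability $1-o(1)$. Fix $\sigma$ so that $6\sqrt\sigma+C_0\sigma<1$ and $C_0\sigma\le1/2$. Variation of constants shows that $Z$, with $y=y_1$, and $Z^*$ then stay in the ball. There the tethered potential has Hessian at least $1/2\sigma$. Consequently
\[
\|\nabla\Xi(y_1)\|\le2,\qquad|Z_{s_0}-Z^*_{s_0}|\le e^{-s_0/2\sigma}|y_1|+2|y_1-y^*| .
\]
Choose $s_0$ so large that $C_K|Z_{s_0}-Z^*_{s_0}|\le(NK^{1-1/a})^{1/2}$ with probability $1-o(1)$. For a suitable $C_1$ independent of $K$, the cutoff $\Pi$ is then inactive, and
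\[
\|\nabla\Theta_2(y_1)\|_{\HS}\le2\|\nabla F(Z^*_{s_0})\|_{\HS}+2(NK^{1-1/a})^{1/2}.
\]
Together with (\ref{star}), this proves (\ref{trace}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}(i)]
Choose $\delta>0$ so that $\alpha$ varies by at most $\eps/4$ on intervals of length $2\delta$. Apply Proposition \ref{p1} to the finitely many multiples $\theta$ of $\delta$ in $[0,A]$, with $a=\alpha(\theta)+\eps/4$. If $a\ge1$, the identity map has the stated properties. Let $\sigma$ and $C$ be constants valid for all these $\theta$. Put $Q=8CK/\sigma$ and $L_j=2Q^j$ for $j\ge1$.

Let $\theta_j$ be $\mu(Q^{-j})$ rounded down to a multiple of $\delta$, and $a_j=\alpha(\theta_j)+\eps/4$. The intervals $[1/KL_j,2/L_j]$ are disjoint, and $\mu\ge\theta_j$ on the $j$-th one. So for each $J$ we can write $U$ as a sum of $J$ independent blocks, with density $\theta_j$ on these intervals, and an independent remainder. Let $\Theta^{(j)}$ be the map of the $j$-th block, rescaled by $\sqrt{L_j}$, and let $\Psi_j=\Theta^{(j)}\circ\dots\circ\Theta^{(1)}$. Then
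\[
|\Psi_j(0)|^2\le\Big(\sum_{i\le j}\sqrt{CKL_iN}\Big)^2\le4CKL_jN=\sigma L_{j+1}N/2 .
\]
Since $\Psi_j$ is independent of block $j+1$, we may apply (\ref{contr}) conditionally to each column of $\nabla\Psi_j(0)$. This gives
\[
N^{-1}\E\|\nabla\Psi_J(0)\|_{\HS}^2\le\prod_{j\le J}CK^{1-1/a_j}.
\]
For $\ell\le Q^j$ we have $a_j\le\alpha_\ell+\eps/2$, and hence $1/a_j\ge1/(\alpha_\ell+\eps)+\eps/8$. The ratio $Q/K$ does not depend on $K$. So we can fix $K$ large enough that
\[
CK^{1-1/a_j}\le Q\,t_{+\eps}(Q^{j-1})/t_{+\eps}(Q^j)\qquad\text{for all }j.
\]
Now (\ref{var}) with $\chi=\Psi_J(0)$ gives $B(t_{+\eps}(Q^J))\le3(Q^J+Q^{J+1})$. The threshold $N_0$ does not depend on $J$, and monotonicity of $B$ completes the proof.
\end{proof}

\subsection{Lower bound on the displacement}

We now average out the fine scales one block at a time. We need a rough estimate which excludes trapping over very long times. It is proved in Appendix B by induction on the dimension.

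\begin{proposition}\label{p2}
Fix $A\ge1$ and $\theta_*<1$. There are $C$ and $N_0$ such that the following holds for $N\ge N_0$ and $1\le L_*\le N$. Let $\mu\in\mathcal R_A$ satisfy $um(u)\le\theta_*$ for $u\le4L_*$, and put $S_N=\exp(N/\ln^5N)$. Then with probability at least $1-\exp(-N/\ln^3N)$,
\[
\big|\{s\le S_N:\ u(X_s)\le L\}\big|\le\exp\big(C\ln^2(2L)\big)\qquad\text{for all }1\le L\le L_* .
\]
\end{proposition}

Write $U=U_c+U_f$, where $U_f$ has density $\mu1_{\{\kappa>1/K\}}$. Let $\omega_c$ consist of $U_c$, possibly split further, and of the marks.

\begin{proposition}\label{p3}
Fix $A\ge1$, $\theta,\theta_*\in(0,1)$ and $0<a<\alpha(\theta)$. There is $C\ge1$ such that the following holds for $K\ge4$, $N\ge N_0(A,\theta,\theta_*,a,K)$ and $3\le S\le S_N$. Let $\mu\in\mathcal R_A$ satisfy
\[
um(u)\le\theta\ \text{ for }u\le K^2,\qquad um(u)\le\theta_*\ \text{ for }u\le4K^2\ln S .
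\]
Then for every bounded $\phi$ with $\nabla\phi\in L^2$, the function $\bar\phi=\E[\phi\,|\,\omega_c]$ satisfies
\begin{equation}\label{cg}
\|\nabla\bar\phi\|_2^2\le CK^{1/a-1}\big(\|\nabla\phi\|_2^2+\|\phi\|_\infty^2/S\big).
\end{equation}
\end{proposition}

\begin{proof}
By (\ref{palm}) applied to $U_f$, we have $\bar\phi(\tau_x\omega_c)=\E[e^{-U_f(x)}\phi(\tau_x\omega)\,|\,\omega_c]$. Hence
\begin{equation}\label{Y}
\nabla\bar\phi=\E[\nabla\phi\,|\,\omega_c]-Y,\qquad Y=\E[\phi\,\nabla U_f(0)\,|\,\omega_c].
\end{equation}
Bessel's inequality gives $|Y|^2\le A\|\phi\|^2_\infty$. Denote the bracket in (\ref{cg}) by $\mathcal E$. It suffices to show that $\|Y\|_2^2\le CK^{1/a-1}\mathcal E$.

\emph{Step 1: making the force independent of the motion.} Choose $\delta\in(0,1)$ with $(1+\delta)\theta_*<1$ and $a<\alpha((1+\delta)\theta)$. Add to the environment an independent equilibrium potential $U_f'$ whose density is $\delta$ times that of $U_f$. In the rest of this proof $X$, $H$ and $P_t$ refer to the potential $U+U_f'$. The quantity $\mathcal E$ is unchanged, because $\phi$ does not depend on $U'_f$.

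The Gaussian field $Z=U_f-U_f'/\delta$ is centred and uncorrelated with $U_f+U_f'$. It is therefore independent of $(\omega_c,X)$. Its gradient has covariance $(1+1/\delta)\Gamma_f$. Put $G=Y\cdot\nabla Z(0)$. Since $\nabla U_f'(0)$ is centred and independent of $(Y,\phi)$, we have $\langle G,\phi\rangle=\|Y\|_2^2$. Averaging over $Z$ first,
\[
\langle G,P_tG\rangle=(1+1/\delta)\,\E\big[Y(\omega_0)\cdot\Gamma_f(X_t)Y(\omega_t)\big]\le C\,\E\big[|Y(\omega_0)|^2\,\|\Gamma_f(X_t)\|\big].
\]
The last step uses $2|Y(\omega_0)||Y(\omega_t)|\le|Y(\omega_0)|^2+|Y(\omega_t)|^2$ and (\ref{rev}). Next, $(E+1/S)^{-1}\le\int_0^Se^{-Et}dt$ for $E\ge0$. The Cauchy--Schwarz inequality thus gives
\begin{equation}\label{Y4}
\|Y\|_2^4\le\langle G,(H+1/S)^{-1}G\rangle\,\mathcal E\le C\,\E\big[|Y|^2\mathcal M\big]\,\mathcal E,\qquad \mathcal M=\int_0^S\|\Gamma_f(X_t)\|\,dt .
\end{equation}

\emph{Step 2: the memory integral.} We claim that
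\begin{equation}\label{mem}
\mathcal M\le CK^{1/a-1}+\mathcal M_1,\qquad \mathcal M_1\ge0,\qquad\E\mathcal M_1\le1/S .
\end{equation}
With $u=u(x)$ we have
\[
\|\Gamma_f(x)\|\le\int_{1/K}^\infty(1+2\kappa u)e^{-\kappa u}\mu(\kappa)\,d\kappa\le C\,\frac{e^{-u/2K}}{1+u}.
\]
Lemma \ref{l2}(i) gives $B(t)\ge\min(ct,ct^a,K^2)$. Let $t_0=(K^2/c)^{1/a}$. Call a time $t$ \emph{bad} if $t\le t_0$ and $u(X_t)<ct^a-2$, or if $t>t_0$ and $u(X_t)\le K^2/2$. By (\ref{conc}), a given $t\le t_0$ is bad with probability at most $e^{-c_KN}$. For $t>t_0$, use the monotonicity of $\E e^{-\lambda u(X_t)}$ with $\lambda=c_KN/K^2$. The probability of being bad is then at most
\[
e^{\lambda K^2/2}\big(e^{-\lambda(K^2-1)}+e^{-c_KN}\big)\le2e^{-c_KN/4}.
\]

Apply Proposition \ref{p2} with $L_*=K^2\ln S$. Let $\mathcal M_1$ be the contribution of the bad times if its conclusion holds, and all of $\mathcal M$ otherwise. For large $N$,
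\[
\E\mathcal M_1\le CS\big(e^{-c_KN/4}+e^{-N/\ln^3N}\big)\le1/S .
\]
The remaining times $t\le t_0$ contribute at most
\[
C\int_0^\infty t^{-a}e^{-ct^a/2K}dt=C'K^{1/a-1}.
\]
Group the remaining times $t>t_0$ according to $L/2<u(X_t)\le L$, with $L=2^iK^2$ and $i\ge0$. Since $K\le\sqrt L$, the groups with $L\le L_*$ contribute at most $C\sum_L\exp(-\sqrt L/4+C\ln^2(2L))\le C'$. The others contribute at most $CSe^{-L_*/4K}\le C$. This proves (\ref{mem}).

Inserting (\ref{mem}) and the bound on $|Y|$ into (\ref{Y4}) gives
\[
\|Y\|_2^4\le C\big(K^{1/a-1}\|Y\|_2^2+\mathcal E\big)\mathcal E ,
\]
and hence $\|Y\|_2^2\le C'K^{1/a-1}\mathcal E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}(ii)]
We bound $\E e^{-u(X_t)/\ell}$. This is nonincreasing in $t$, so we may take $t=t_{-\eps}(L)$. Then $3\le L\le t\le L^{1/\eps}\le S_N$ for large $N$.

Take $\delta$ as in the proof of part (i), and $K\ge\max(4,A/\delta)$. Since $\mu$ is nonincreasing and at most $A$,
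\begin{equation}\label{um}
um(u)=\int_0^\infty e^{-s}\mu(s/u)\,ds\le\mu(1/Ku)+\delta .
\end{equation}
Let $J$ be the largest integer $J\ge0$ with $4K^{J+3}\ln t\le L$, or $J=0$ if there is none. In both cases $K^J\ge c_KL/\ln L$.

Fix $k\ne0$ and put $\phi_0=P_t\psi$, with $\psi$ as in (\ref{cos}). Then $\|\phi_0\|_\infty^2\le2$ and $\|\nabla\phi_0\|_2^2\le1/t$. Split $U$ into independent parts at $\kappa=K^{-1},\dots,K^{-J}$. For $j\ge1$, let $\phi_j$ be the conditional expectation of $\phi_0$ given $\vartheta$ and the parts with $\kappa\le K^{-j}$. Let $U_j$ be the sum of those parts, and $U_0=U$.

After rescaling lengths by $K^{j/2}$, the density of $U_j$ lies in $\mathcal R_{3A}$. Let $\theta_j$ and $\theta_*$ be $\mu(K^{-j-3})+\delta$ and $\mu(1/L)+\delta$, rounded up to multiples of $\delta$. Put $a_j=\alpha(\theta_j)-\eps/4$. The assumption $\alpha_L\ge2\eps$ gives $\theta_j\le\theta_*<1$ and $a_j\ge\eps$ for $j<J$. By (\ref{um}), Proposition \ref{p3} applies for $j<J$ with these parameters and $S=t$. They range over a finite set, so the constants are uniform. In the original units,
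\[
\|\nabla\phi_{j+1}\|_2^2\le\lambda_j\big(\|\nabla\phi_j\|_2^2+2K^{-j}/t\big),\qquad\lambda_j=CK^{1/a_j-1}\ge1 .
\]
For $K^{j+3}\le\ell'\le L$ we have $a_j\ge\alpha_{\ell'}-\eps/2$, and hence $1/a_j\le1/(\alpha_{\ell'}-\eps)-\eps/2$. Fix $K$ so large that $K^{\eps/2}\ge C$. Then $\lambda_j\le K^{-1}t_{-\eps}(K^{j+4})/t_{-\eps}(K^{j+3})$. The product of the $\lambda_j$ is thus at most $K^{-J}t$, and
\[
\|\nabla\phi_J\|_2^2\le5K^{-J}.
\]

Apply the second identity in (\ref{palm}), for the potential $U_J$ and in the direction of $k$, to $F=\sqrt2\,\phi_J\sin\vartheta$. The derivative of $U_J$ at $0$ in that direction has variance at most $AK^{-J}$. Therefore
\[
|k|\;\E\cos(k\cdot X_t)=|k|\,\langle\psi,\phi_J\rangle\le\|\nabla\phi_J\|_2+2\sqrt{AK^{-J}}\le CK^{-J/2}.
\]
Divide by $|k|$ and average over $k\sim\mathcal N(0,I/N\ell)$, for which the mean of $|k|^{-1}$ is at most $\sqrt{3\ell}$. We obtain $\E e^{-u(X_t)/\ell}\le C\sqrt{\ell K^{-J}}$, and Markov's inequality finishes the proof. With $J=0$ the argument uses only $t\ge1$ and gives (\ref{triv}).
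\end{proof}

\section{Discussion and Conclusion}\label{s4}

\subsection{Large but fixed dimension}

Write $\theta=(T_c/T)^2$. The solution of (\ref{new}) satisfies
\[
z=2+2\theta+\frac{\pi^2}3\theta^3+O(\theta^4)\quad(\theta\to0),\qquad z\sim\frac{\pi}{\sqrt{3(T/T_c-1)}}\quad(T\downarrow T_c).
\]
The first correction to (\ref{old}) is thus of third order, the order at which one was found in \cite{DHP}. Since $\sin\pi\alpha<\pi(1-\alpha)$, we have $z>2+2\theta$ at every temperature.

Define the exponent in dimension $N$ by $2/z_N=\limsup_{t\to\infty}\ln B(t)/\ln t$. Theorem \ref{t1}(i) gives
\[
\liminf_{N\to\infty}z_N\ge z .
\]
So at each temperature (\ref{old}) fails for the stationary dynamics once $N$ is large enough, and $z_N\to\infty$ for $T\le T_c$. We expect $z_N\to z$ for $T>T_c$, but have not proved it. The obstruction is the term $\|\phi\|_\infty^2/S$ in (\ref{cg}). It accounts for rare regions, which the particle does meet on exponentially long times. Removing it seems to require a percolation argument showing that the current can bypass them.

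\subsection{Relation with the Parisi solution}

The static solution of \cite{FB} is described by the Parisi function $\mathcal X(\nu)=T/\sqrt{\Phi'(\nu)}$ on the frozen scales $\nu\ge\nu_*=\inf\{\nu:\Phi'(\nu)\ge T^2\}$. On smaller scales the same expression exceeds one. Corollary \ref{c1} shows that it then governs the dynamics, through
\[
\frac{\sin(2\pi/z(\nu))}{2\pi/z(\nu)}=\frac1{\mathcal X(\nu)^2}.
\]
In our regime this replaces the scale-dependent exponent conjectured in \cite{FB}. If some scales are frozen, then $\nu(s)\le\nu_*$ for all $s$, and $\nu(s)\to\nu_*$ as $s\to\infty$. On times polynomial in $R$, the particle therefore travels as far as the size $R^{\nu_*}$ of the smallest frozen blobs, and no further.

\subsection{Final remarks}

All our results concern the stationary ensemble (\ref{eq}). On frozen scales this is an annealed, or planted, ensemble, and it should not be confused with the quenched Gibbs measure in a finite box. Aging after a quench from a point chosen independently of the landscape, also raised in \cite{FB}, is a separate problem which we have not addressed.

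\section*{Appendix A: Bounded times and the proof of Lemma \ref{l1}}

\emph{Regularity.} For $\mu\in\mathcal R_A$ put
\[
\Lambda=\sup_{x}\ \max_{j=1,2,3}\ \frac{N^{j/2-1}\|\nabla^jU(x)\|}{\sqrt{\ln(3+|x|/\sqrt N)}} .
\]
There are $c$ and $C$, depending only on $A$, such that
\begin{equation}\label{Lam}
\PP(\Lambda>C+s)\le e^{-cNs^2}\qquad(s\ge0).
\end{equation}
Indeed, the mean $h$ contributes a bounded amount. For a unit vector $v$, the derivative $\partial_v^jU$ has variance $(2j-1)!!\,N^{1-j}|m^{(j-1)}(0)|$. So the centred part of $N^{j/2-1}\partial_v^jU(\sqrt Ny)$ has variance at most $C/N$, and its canonical metric is at most $C(|v-v'|+|y-y'|)/\sqrt N$. By Dudley's bound, its supremum over $v$ and $|y|\le r$ has mean at most $C\sqrt{\ln(3+r)}$. Gaussian concentration of suprema \cite{Led} and a union bound over $r=e^{2^i}$ give (\ref{Lam}).

Fix a bounded time interval. Let $Z$ solve the equation in (\ref{sde}) from a point $x$, or solve (\ref{tether}) with $y=x$. Put $w=1+N^{-1/2}(|x|+\sup_s|W_s|)$, where $W$ is the driving noise. Then $\sup_s|Z_s|\le C\sqrt N(\Lambda+w)^2$. Gronwall's inequality for the first two variational equations gives
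\begin{equation}\label{gron}
\|\nabla_xZ_s\|+\sqrt N\,\|\nabla_x^2Z_s\|\le\exp\big(C(\Lambda+w)^{3/2}\big),
\end{equation}
where $C$ depends on the interval and on $\sigma$. For $|x|=O(\sqrt N)$ the variables $\Lambda$ and $w$ are uniformly sub-Gaussian. All moments of the right side are then bounded uniformly in $N$. The same bound holds for the Jacobian $J_{s,t}=\partial X_t/\partial X_s$, and for a composition of two such flows.

\emph{Concentration.} For large $C$ the event $\mathcal G=\{\Lambda+w\le C\}$ has probability at least $1-e^{-cN}$. Suppose that two realisations of $(U,W)$ in $\mathcal G$ differ by a Cameron--Martin vector of norm $r$. Since $\Gamma(0)=m(0)I$, their forces differ by at most $\sqrt A\,r$ everywhere. Their noises differ by at most $\sqrt{t_0}\,r$. Both paths stay in a ball on which the Hessians are bounded, so they differ by at most $Cr$. By the Gaussian isoperimetric inequality \cite{Led}, $|X_t|/\sqrt N$ is within any fixed distance of its median, except with probability $e^{-cN}$. Its moments are bounded, and (\ref{conc}) follows.

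\emph{The equation.} We compute $\E[X_t\cdot\nabla U(0)]$ in two ways. By (\ref{palm}) it equals $\E\tr(J_{0,t}-I)$. So (\ref{Bdot}) and stationarity give $N^{-1}\E\tr J_{s,t}=\dot B(t-s)$. On the other hand, Gaussian integration by parts in the centred vector $\nabla U(0)$ gives
\[
\dot B(t)-1=\frac1N\E[X_t\cdot\nabla U(0)]=-\frac1N\int_0^t\E\tr\big(J_{s,t}\,\Gamma(X_s)\big)\,ds .
\]
The matrix $\Gamma(X_s)$ is $m(u(X_s))I$ plus a rank-one matrix of bounded norm. The latter contributes $O(1/N)$. By (\ref{conc}) and (\ref{gron}), replacing $m(u(X_s))$ by $m(B(s))$ costs $o(1)$. This proves (\ref{dmft}). \qed

\section*{Appendix B: Proof of the escape estimate, Proposition \ref{p2}}

We add coordinates in groups, as in the cavity method \cite{MPV}. On a coordinate subspace, the transverse force is independent of the potential. If the motion within the subspace averages this force down to variance $M$, then the transverse coordinates cannot be confined to a variance below $1/M$. This improves $M$ to about $m(1/M)\le\theta_*M$.

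For $d\le N$, let $\PP_d$ refer to the stationary dynamics in the restriction of $U$ to $\R^d$. We keep the normalisation $u(x)=|x|^2/2N$, and (\ref{palm}) and (\ref{rev}) remain valid. Fix $0<\eps<1/32$ with $\theta_*\le(1-2\eps)(1-16\eps)$. Write $S=S_N$. For a small constant $c_1>0$ put
\[
M_k=A(1-\eps)^k,\qquad n_k=\Big\lfloor\frac{\eps N}{2k^2}\Big\rfloor,\qquad n_k'=\frac{c_1N}{k^4},\qquad d_k=\lceil(1-\eps)N\rceil+\sum_{i=1}^kn_i .
\]
Only $k=O(\ln N)$ will occur. So for large $N$ we have $d_k\le N$, $n'_k\le\eps n_k$ and $\ln S=o(n_k')$. Define
\[
\bar m_t=t^{-2}\int_0^t\!\!\int_0^tm\big(u(X_s-X_{s'})\big)\,ds\,ds' .
\]
We prove inductively, with $t_k\ge\max(1,1/M_k)$, that
\begin{equation}\tag{$P_k$}
\PP_d(\bar m_{t_k}>M_k)\le p_k\qquad\text{for }d_k\le d\le N .
\end{equation}
Since $m\le A$, the statement $(P_0)$ holds with $t_0=1$ and $p_0=0$.

Assume $(P_{k-1})$. Abbreviate $M=M_{k-1}$, $t=t_{k-1}$, $n=n_k$ and $n'=n'_k$. Let $d_k\le d\le N$, write $x=(y,x')\in\R^n\times\R^{d-n}$, and put $\xi=\nabla_yU$.

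\emph{Step 1: the averaged transverse force.} Let $X'$ be the diffusion in the slice $y=0$, started at the origin. Put
\[
\bar\xi=\frac1t\int_0^t\xi(0,X_s')\,ds,\qquad\gamma=\frac{n'}{\sqrt n},\qquad\zeta(\omega)=\frac1\gamma\ln E_\omega e^{\gamma|\bar\xi|},\qquad\zeta_0=(1+\eps)\sqrt{nM}.
\]
The formulas for $h$ and $\Gamma$ show that on the slice $\xi$ is centred and independent of the restriction of $U$. Its components are independent, with covariance $m(u(x'-x''))$. Thus $X'$ has law $\PP_{d-n}$, and given $X'$ the vector $\bar\xi$ is $\mathcal N(0,\bar m_tI_n)$.

By Gaussian concentration, the conditional mean of $e^{2\gamma|\bar\xi|}$ is at most $e^{4An'}$. If $\bar m_t\le M$, the conditional probability that $|\bar\xi|>\zeta_0$ is at most $e^{-\eps^2n/2}$. Using $\ln(1+s)\le s$ and the conditional Cauchy--Schwarz inequality, we get
\begin{equation}\label{zeta}
\gamma\,\E(\zeta-\zeta_0)_+\le\E\big[e^{\gamma|\bar\xi|};\,|\bar\xi|>\zeta_0\big]\le e^{2An'}\big(p_{k-1}+e^{-\eps^2n/4}\big).
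\end{equation}

\emph{Step 2: a Hardy inequality.} Fix the environment and a function $\varphi\in C_c^\infty(\R^d)$. Integrals in this step are against $e^{-U}dx$. Let $q:\R^n\to\R^n$ be Lipschitz with $|q|\le q_0:=\gamma/t$. Integration by parts in $y$ gives
\[
\int\big({\rm div}\,q-q\cdot\xi-|q|^2\big)\varphi^2\le\int|\nabla_y\varphi|^2 .
\]
On a slice $\{y=\text{const}\}$ with generator $\mathcal L'$, let $v_s(x')=E_{x'}\exp\int_0^sq\cdot\xi(y,X'_r)\,dr$. It is finite by (\ref{Lam}), and $-\mathcal L'v_s/v_s=q\cdot\xi-\partial_s\ln v_s$. Every smooth positive $v$ satisfies the ground-state inequality $\int(-\mathcal L'v/v)\varphi^2\le\int|\nabla_{x'}\varphi|^2$, as in \cite{DV}. Average it over $s\in[0,t]$. By Jensen's inequality $\ln v_t\le t|q|\,\zeta(\tau_x\omega)$, so
\[
\int\big(q\cdot\xi-|q|\,\zeta(\tau_x\omega)\big)\varphi^2\le\int|\nabla_{x'}\varphi|^2 .
\]
Adding the two inequalities eliminates $\xi$:
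\begin{equation}\label{hardy0}
\int\big({\rm div}\,q-|q|^2-|q|\,\zeta(\tau_x\omega)\big)\varphi^2\le\int|\nabla\varphi|^2 .
\end{equation}

Put $r=(1-3\eps)n/\zeta_0$ and take
\[
q(y)=q_0\,\beta(y)\,\frac yr,\qquad\beta(y)=\min\Big\{1,\Big(\frac{(1-\eps)r}{|y|}\Big)^{\eps n}\Big\}.
\]
Then $|q|\le q_0$ and ${\rm div}\,q\ge(1-\eps)q_0\beta n/r$. Since $n'\le\eps n$ and $t\sqrt M\ge1$, we have $q_0\le\eps n/r$. Hence $q_0+\zeta_0\le(1-2\eps)n/r$. Moreover $|q|\le q_0\beta$ for $|y|\le r$, and $|q|\le q_0e^{-\eps^2n}$ for $|y|>r$.

Let $D\subset\R^n$ be the centred ball of radius $(1-\eps)r$. Applying (\ref{hardy0}) to translates of $q$, we get for every $y_0\in\R^n$
\begin{equation}\label{hardy}
\int\big(w\,1_D(y-y_0)-\mathcal B(\tau_x\omega)\big)\varphi^2\le\int|\nabla\varphi|^2 ,
\end{equation}
where
\[
w=\eps q_0n/r,\qquad\mathcal B=q_0(\zeta-\zeta_0)_++q_0(n/r)\,e^{-\eps^2n}.
\]
By (\ref{zeta}), $\E\mathcal B\le2e^{2An'}(p_{k-1}+e^{-\eps^2n/4})$ for large $N$.

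\emph{Step 3: occupation times.} Let $X$ now be the diffusion in $\R^d$, and $Y_s$ its component in $\R^n$. By (\ref{hardy}), the Feynman--Kac semigroup of the potential $w1_D(y-y_0)-\mathcal B$ is a contraction on $L^2(e^{-U}dx)$. Test it on $1_\Omega(x)1_D(y-y_0)$, where $\Omega$ is a large cube. Integrate over $y_0$, take expectations using (\ref{palm}), divide by $|\Omega|$, and let $\Omega\uparrow\R^d$. Fatou's lemma gives, for every $s\ge0$,
\[
\int dy_0\ \E\Big[1_D(-y_0)\,1_D(Y_s-y_0)\,\exp\int_0^s\big(w1_D(Y_{s'}-y_0)-\mathcal B(\omega_{s'})\big)\,ds'\Big]\le|D| .
\]
For $O(y_0)=\int_0^S1_D(Y_s-y_0)\,ds$ we have the identity
\[
e^{wO}-1-wO=w^2\iint_{0<s_1<s_2<S}1_D(Y_{s_1}-y_0)\,1_D(Y_{s_2}-y_0)\,e^{w\int_{s_1}^{s_2}1_D(Y_s-y_0)ds}\,ds_1ds_2 .
\]
Let $\mathcal A=\{\int_0^S\mathcal B(\omega_s)\,ds\le1\}$. By stationarity, $\PP_d(\mathcal A^c)\le S\,\E\mathcal B$ and
\[
\E\Big[1_{\mathcal A}\int\big(e^{wO(y_0)}-1-wO(y_0)\big)\,dy_0\Big]\le2w^2S^2|D| .
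\]
Put $\tau=(2+\ln(1/\eps))\,n/w$, so that $\tau\le Ck^2tM^{-1/2}$. Suppose that before time $S$ the process $Y$ spends time at least $\tau$ in some ball of radius $(1-2\eps)r$. Then $O\ge\tau$ on a set of volume at least $\eps^n|D|$. By Markov's inequality, this has probability at most
\[
S\,\E\mathcal B+4w^2S^2e^{-2n}\le S\,\E\mathcal B+e^{-n}.
\]

Put $\rho^2=(1-15\eps)N/M$. Then $\rho\le(1-3\eps)r\sqrt{d/n}$. For large $n$, a uniformly rotated vector of length at most $\rho$ has $\R^n$-component of length at most $(1-2\eps)r$ with probability at least $3/4$. So if a path spends time $2\tau$ in a ball of radius $\rho$ in $\R^d$, a uniform rotation of it satisfies the previous event with probability at least $1/2$. The law of $X$ is rotation invariant, and therefore
\begin{equation}\label{occ}
\PP_d\Big(\sup_{x_0\in\R^d}\big|\{s\le S:\ |X_s-x_0|\le\rho\}\big|>2\tau\Big)\le p_k:=e^{3An'}\big(p_{k-1}+e^{-\eps^2n/4}\big).
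\end{equation}

\emph{Step 4: from balls to pairs.} Let a probability measure give mass at most $\eta$ to every ball of radius $\rho$. Call two points \emph{close} if their squared distance is at most $2(1-\eps)\rho^2$, and let $p$ be the probability that two independent samples are close. We claim that
\begin{equation}\label{jung}
p^{\,j^2}\le2j\eta,\qquad j=\lceil2/\eps\rceil .
\end{equation}
Draw two independent groups of $j$ samples. By two applications of Jensen's inequality, as in the counting argument of \cite{KST}, all $j^2$ cross pairs are close with probability at least $p^{j^2}$. The mean squared cross distance is at least the sum of the two empirical variances. So on this event some sample lies within squared distance $(1-\eps)\rho^2$ of the mean of its group. It then lies within distance $\rho$ of the mean of the other $j-1$ members. For each of the $2j$ samples this has probability at most $\eta$, which proves (\ref{jung}).

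Put $t_k=4j\max(\tau,1)\,(A/\eps M)^{j^2}$. Then $t_k\ge\max(1,1/M_k)$, and by induction $\ln t_k\le Ck^2$. In particular $t_k\le S$. Outside the event in (\ref{occ}), apply (\ref{jung}) to the occupation measure of $X$ on $[0,t_k]$, with $\eta=2\tau/t_k$. It gives $Ap\le\eps M$. If $1/M\le4L_*$, we conclude that
\[
\bar m_{t_k}\le m\Big(\frac{1-16\eps}M\Big)+\eps M\le\frac{\theta_*M}{1-16\eps}+\eps M\le M_k .
\]
This is $(P_k)$. The induction therefore continues as long as $1/M_{k-1}\le4L_*$.

\emph{Step 5: conclusion.} Given $1\le L\le L_*$, let $k$ be the first index with $1/M_{k-1}>4L$. Then $k\le C\ln(2L)$, and $(P_{k-1})$ holds. So (\ref{occ}) holds for $d=N$, with $\rho^2\ge2NL$ and $2\tau\le\exp(C\ln^2(2L))$. Finally, for small $c_1$,
\[
p_k\le\sum_{i\le k}\exp\Big(-\frac{\eps^2n_i}4+3A\sum_{l\ge i}n_l'\Big)\le k\,e^{-cN/k^2}.
\]
The sum of these bounds over $k=O(\ln N)$ is at most $\exp(-N/\ln^3N)$ for large $N$. \qed

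\begin{thebibliography}{99}\small

\bibitem{BCGL} J.-P. Bouchaud, A. Comtet, A. Georges and P. Le Doussal, J. Physique {\bf 48} (1987) 1445.

\bibitem{HK} J. Honkonen and E. Karjalainen, J. Phys. A {\bf 21} (1988) 4217.

\bibitem{CLD} D. Carpentier and P. Le Doussal, Phys. Rev. E {\bf 63} (2001) 026110.

\bibitem{FS} Y. V. Fyodorov and H.-J. Sommers, Nucl. Phys. B {\bf 764} (2007) 128.

\bibitem{CasLD} H. E. Castillo and P. Le Doussal, Phys. Rev. Lett. {\bf 86} (2001) 4859; cond-mat/0006373.

\bibitem{DHP} S. \'E. Derkachov, J. Honkonen and Yu. M. Pis'mak, J. Phys. A {\bf 23} (1990) L735.

\bibitem{FB} Y. V. Fyodorov and J.-P. Bouchaud, \emph{Statistical mechanics of a single particle in a multiscale random potential: Parisi landscapes in finite dimensional Euclidean spaces}, J. Phys. A {\bf 41} (2008) 324009; arXiv:0711.4006.

\bibitem{BDG} M. Biskup, J. Ding and S. Goswami, Commun. Math. Phys. {\bf 373} (2020) 45; arXiv:1611.03901.

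\bibitem{ABK} S. Armstrong, A. Bou-Rabee and T. Kuusi, \emph{Anomalous scaling limit of a Brownian particle in a log-correlated potential}, arXiv:2610.12335.

\bibitem{KH} H. Kinzelbach and H. Horner, J. Phys. I France {\bf 3} (1993) 1329.

\bibitem{FM} S. Franz and M. M\'ezard, Physica A {\bf 210} (1994) 48.

\bibitem{CuLD} L. F. Cugliandolo and P. Le Doussal, Phys. Rev. E {\bf 53} (1996) 1525.

\bibitem{BADG} G. Ben Arous, A. Dembo and A. Guionnet, Probab. Theory Relat. Fields {\bf 136} (2006) 619.

\bibitem{DS} A. Dembo and E. Subag, J. Stat. Phys. {\bf 181} (2020) 465.

\bibitem{KV} C. Kipnis and S. R. S. Varadhan, Commun. Math. Phys. {\bf 104} (1986) 1.

\bibitem{KLO} T. Komorowski, C. Landim and S. Olla, \emph{Fluctuations in Markov Processes} (Springer, 2012).

\bibitem{BO} G. Ben Arous and H. Owhadi, Commun. Pure Appl. Math. {\bf 56} (2003) 80.

\bibitem{LST} Y. T. Lee, R. Shen and K. Tian, \emph{Structured logconcave sampling with a restricted Gaussian oracle}, Conference on Learning Theory (2021).

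\bibitem{Led} M. Ledoux, \emph{Isoperimetry and Gaussian analysis}, Lecture Notes in Math. {\bf 1648} (Springer, 1996).

\bibitem{MPV} M. M\'ezard, G. Parisi and M. A. Virasoro, \emph{Spin Glass Theory and Beyond} (World Scientific, 1987).

\bibitem{DV} M. D. Donsker and S. R. S. Varadhan, Proc. Natl. Acad. Sci. USA {\bf 72} (1975) 780.

\bibitem{KST} T. K\H{o}v\'ari, V. T. S\'os and P. Tur\'an, Colloq. Math. {\bf 3} (1954) 50.

\end{thebibliography}

\end{document}
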